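\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{\operatorname{cl}_2}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\median}{\operatorname{median}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Characterizing the integer points in two-variable-per-inequality polytopes by partial operations of optimal arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integer solution sets of several classes of linear systems are characterized by closedness under operations with few arguments.
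Two arguments suffice for difference constraints, and three suffice for unit-two-variable-per-inequality systems.
For general two-variable-per-inequality (TVPI) systems, no family of total operations works in all dimensions.
In this paper, we determine how many arguments are needed when partial operations are allowed.
For $n\ge 3$, we show that a finite subset of $\Z^n$, or the set of integer points in a rational polyhedron, is the integer solution set of a TVPI system if and only if it is closed under an explicit infinite family of partial operations of arity $\lfloor n^2/2\rfloor$.
This arity is optimal for every $n\ge3$: there is a set of $\lfloor n^2/2\rfloor$ points that has no TVPI representation although all its proper subsets have one.
We also show that it is coNP-complete to decide whether \emph{three} integer points, given in binary and in variable dimension, form the integer solution set of a TVPI system.
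Indeed, the smallest such set containing three points can consist of these points and an affine copy of the integer points in any prescribed rational polytope.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the sets of integer points that can be described by linear inequalities with at most two variables each, that is, by two-variable-per-inequality (TVPI) systems.
For two subclasses of these systems, the existence of a description can be tested on a few points at a time.
A set $S\subseteq\Z^n$ is described by difference constraints (DC) exactly when it is closed under the midpoint rounded up and the midpoint rounded down~\cite{Murota03}.
Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24} proved that $S$ is described by a TVPI system with coefficients in $\{0,\pm1\}$ (a UTVPI system) exactly when it is closed under the median and the directed discrete midpoint.
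Thus, in every dimension, a failure of DC representability is witnessed by two points of $S$, and a failure of UTVPI representability by three.

Arbitrary coefficients change the picture.
The same authors found a polytope in $\R^3$ whose integer points are closed under the median but have no TVPI representation~\cite[Subsection 4.3]{KMYY24}.
They later showed that no family of total operations, even multivalued ones, characterizes TVPI representability in all dimensions~\cite{KMYY26}.
On the other hand, they showed that \emph{partial} operations can succeed where total ones fail.
Namely, 2-decomposability, the property that a set can be recovered from its two-dimensional projections, is characterized in $\Z^n$ by a partial operation of arity $\binom n2$~\cite[Section 5]{KMYY24}.
This suggests the following question.
\begin{quote}
What is the least arity of a family of partial operations that characterizes TVPI representability in $\Z^n$?
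In other words, how many points of a set must be examined together in order to see that it has no TVPI representation?
\end{quote}

We show that the answer is exactly $\lfloor n^2/2\rfloor$ for every $n\ge3$ (Theorems~\ref{thm:main} and~\ref{thm:optimal}).
The characterization applies to every set whose convex hull is a polyhedron, and so to finite sets and to the integer points in rational polyhedra.
It uses the operations that we call \emph{pairwise means}, namely, the partial operations that agree with a weighted average on any two inputs.
The lower bound holds for every family of partial operations, already on finite sets.
Applying Carath\'eodory's theorem in each coordinate plane gives only the upper bound $3\binom n2$, and forcing a prescribed point into the set can require $n(n-1)$ points.
The optimal bound comes from using the median to choose which missing point to force.

We then ask how hard it is to test closedness.
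For an explicitly listed set, the characterizations of DC and UTVPI representability are polynomial-time tests.
We show that testing TVPI representability is coNP-complete for sets of only three points, when the dimension is part of the input and the entries are written in binary (Corollary~\ref{cor:conp}).
This follows from a universality theorem: the additional points forced by three points can form an affine copy of the solution set of any bounded integer program (Theorem~\ref{thm:three}).
As a by-product, the integer points in every rational polytope become TVPI representable after an embedding into a lattice of higher dimension (Corollary~\ref{cor:universal}).

\subsection*{Related work}
The closest work is~\cite{KMYY24,KMYY26}.
Besides the results above, these papers characterize representability by a possibly infinite TVPI system through the closed convex hulls of the two-dimensional projections.
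That condition involves the whole set at once, and it is our starting point.
The following results are also related to ours.
\begin{itemize}
\item Solution sets of TVPI systems are closed under the median~\cite{BoM18}, and sets closed under a majority operation are 2-decomposable~\cite{JCC98}.
The correspondence between partial operations and definability by conjunctions goes back to Geiger~\cite{Gei68}.
\item Deciding whether a listed set of points is the solution set of constraints of a given type is the structure identification problem of Dechter and Pearl~\cite{DeP92}.
Gottlob~\cite{Got12} showed that recognizing 2-decomposable sets is coNP-complete.
Our hard instances are all 2-decomposable.
\item Integer feasibility of TVPI systems is NP-complete by the work of Lagarias on simultaneous Diophantine approximation~\cite{Lag85}.
There the inequalities are chosen freely, whereas in our problem they are determined by three solutions.
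A universality theorem in the spirit of Corollary~\ref{cor:universal} is known for three-way transportation polytopes~\cite{DLO06}.
\end{itemize}

Two ideas in our proofs come from earlier work.
The counting step in the upper bound adapts the use of Mantel's theorem by Balandraud, Queyranne, and Tardella~\cite{BQT15}, who bounded the size of a minimal set of permutations covering all ordered pairs.
The construction of a lattice basis in Lemma~\ref{lem:basis} starts from a known device for approximating arbitrary lattices by special ones; see Paz and Schnorr~\cite{PaS87}, Sloane, Vaishampayan, and Costa~\cite{SVC11}, and the related reductions of Martin~\cite{Mar20}.

\subsection*{Outline}
Section~\ref{sec:preliminaries} fixes the notation and introduces pairwise means.
Section~\ref{sec:closure} relates them to a closure operator and shows how to control this operator by a unimodular transformation.
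The optimal arity is determined in Section~\ref{sec:arity}, and sets of three points are treated in Section~\ref{sec:three}.
Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $n\ge2$.
We write $\conv$ for the convex hull, $\inte$ for the interior, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-one vector.
For $x\in\R^n$, let $\pi_{i,j}(x)=(x_i,x_j)$.
Inequalities between vectors, including strict ones, are read componentwise, and so are $\min$, $\max$, and the ternary operation $\median$.
For $p,q\in\Z^n$, let $[p,q]=\{x\in\Z^n : \min(p,q)\le x\le\max(p,q)\}$.
The median of three points lies in the box spanned by any two of them.
A square integer matrix is \emph{unimodular} if its determinant is $\pm1$.

\begin{definition}[TVPI representability]
A \emph{TVPI system} is a finite system of linear inequalities, each with at most two nonzero coefficients.
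It is \emph{monotone} if no inequality has two nonzero coefficients of the same sign.
A set $S\subseteq\Z^n$ is \emph{TVPI representable} if it is the set of integer solutions of a TVPI system.
\end{definition}

\begin{definition}[Weak closedness~\cite{KMYY24}]
A $k$-ary \emph{partial operation} is a map $f:D\to\Z$ with $D\subseteq\Z^k$.
It is applied to $k$ vectors componentwise, and the result is defined if it is defined in every component.
A set $S\subseteq\Z^n$ is \emph{weakly closed under} $f$ if $f(x^{(1)},\dots,x^{(k)})\in S$ whenever $x^{(1)},\dots,x^{(k)}\in S$ and the result is defined.
\end{definition}

The following operations are the ones used in our characterization.

\begin{definition}[Pairwise mean]
A $k$-ary partial operation $f:D\to\Z$ is a \emph{pairwise mean} if for all $a,b\in D$ there is a vector $\lambda\in\R^k$ with $\lambda\ge0$ and $\sum_r\lambda_r=1$ such that
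\[
f(a)=\sum_{r=1}^k\lambda_ra_r\quad\text{and}\quad f(b)=\sum_{r=1}^k\lambda_rb_r .
\]
\end{definition}

\begin{example}
\label{ex:median}
The median is a pairwise mean; equivalently, the median $z$ of three points in the plane lies in their convex hull.
Indeed, let $\alpha x_1+\beta x_2\ge\gamma$ hold at the three points, where we may assume $\alpha,\beta\ge0$ by changing the signs of coordinates.
At least two of the points satisfy $x_1\le z_1$, and at least two satisfy $x_2\le z_2$.
Hence one of them satisfies both, and the inequality holds at $z$.
\end{example}

\begin{definition}[Pairwise convex closure]
For $S\subseteq\Z^n$, let
\[
\tv(S)=\{z\in\Z^n : \pi_{i,j}(z)\in\conv\pi_{i,j}(S)\ \ (1\le i<j\le n)\}.
\]
\end{definition}

The map $\tv$ is a closure operator.
It commutes with integer translations and with sign changes of coordinates.
The next proposition is the polyhedral case of~\cite[Theorem 4.1(iv)]{KMYY24}.
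Its hypothesis holds when $S$ is finite, and also when $S$ is the set of integer points in a rational polyhedron~\cite{Mey74}.

\begin{proposition}
\label{prop:fixed}
Let $S\subseteq\Z^n$ be such that $\conv S$ is a polyhedron.
Then $S$ is TVPI representable if and only if $S=\tv(S)$.
\end{proposition}

\begin{proof}
An inequality in two variables that holds on $S$ also holds on $\tv(S)$, which gives the only-if part.
For the if part, each $\conv\pi_{i,j}(S)=\pi_{i,j}(\conv S)$ is a polyhedron in the plane, so $\tv(S)$ is TVPI representable.
\end{proof}

\section{Properties of the pairwise convex closure}
\label{sec:closure}

This section prepares two lemmas for Sections~\ref{sec:arity} and~\ref{sec:three}.
The first expresses weak closedness under pairwise means in terms of $\tv$.

\begin{lemma}
\label{lem:means}
For $S\subseteq\Z^n$ and a positive integer $k$, the following are equivalent.
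\begin{itemize}
\item[(i)] $S$ is weakly closed under every $k$-ary pairwise mean.
\item[(ii)] $\tv(W)\subseteq S$ for every $W\subseteq S$ with $|W|\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
If $f$ is a pairwise mean and $f(x^{(1)},\dots,x^{(k)})$ is defined, then this point lies in $\tv(\{x^{(1)},\dots,x^{(k)}\})$ by definition.
This shows (ii) $\Rightarrow$ (i).

For (i) $\Rightarrow$ (ii), let $z\in\tv(W)$ with $W=\{x^{(1)},\dots,x^{(k)}\}\subseteq S$, repetitions being allowed.
Define $f$ on the tuples $(x_i^{(1)},\dots,x_i^{(k)})$, $1\le i\le n$, by sending the $i$th tuple to $z_i$.
If the $i$th and $j$th tuples coincide, then $x_i=x_j$ holds on $W$, and hence $z_i=z_j$.
Thus $f$ is well defined.
It is a pairwise mean because $z\in\tv(W)$, and therefore $z\in S$.
\end{proof}

By Lemma~\ref{lem:means} and Example~\ref{ex:median}, every set of the form $\tv(S)$ is closed under the median.

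The second lemma is the source of all our examples.
It allows us to replace the coordinate projections by other maps to the plane, which need not respect the integer lattice.

\begin{lemma}[Change of lattice basis]
\label{lem:basis}
Let $u,\ell_1,\dots,\ell_n$ be affine functions on $\R^n$ with rational coefficients such that the map $(u,\ell_2-\ell_1,\dots,\ell_n-\ell_1):\R^n\to\R^n$ is injective.
Put
\[
P_{i,j}(x)=(u(x),\ \ell_j(x)-\ell_i(x))\qquad(1\le i<j\le n).
\]
Given these functions and a finite set $Y\subseteq\Z^n$, one can compute in polynomial time a unimodular matrix $U$ such that the following hold for all $Y'\subseteq Y$ and $x\in\Z^n$.
\begin{itemize}
\item[(i)] If $Ux\in\tv(UY')$, then $P_{i,j}(x)\in\conv P_{i,j}(Y')$ for all $i<j$.
\item[(ii)] If $P_{i,j}(x)\in\inte\conv P_{i,j}(Y')$ for all $i<j$, then $\pi_{i,j}(Ux)\in\inte\conv\pi_{i,j}(UY')$ for all $i<j$.
\item[(iii)] If $y,y'\in Y$ and $u(y)<u(y')$, then $Uy<Uy'$.
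\end{itemize}
\end{lemma}

\begin{proof}
The statement is unaffected if we drop constant terms, subtract $\ell_1$ from every $\ell_i$, and multiply all functions by a positive integer.
So assume that the functions are linear with integer coefficients and that $\ell_1=0$.
We use the norm $\|x\|=\max\{|u(x)|,|\ell_2(x)|,\dots,|\ell_n(x)|\}$.
Let $R$ be the least positive integer with $\|y\|\le R$ for all $y\in Y$, and let $\varepsilon=1/(400R^2)$.

\paragraph*{Step 1: Construction of $U$.}
Let $b_1,\dots,b_n$ be the basis of $\R^n$ dual to $u,\ell_2,\dots,\ell_n$.
The Hermite normal form of the matrix with rows $b_2,\dots,b_n$ gives a basis $h_1,\dots,h_n$ of $\Z^n$ such that $b_i$ lies in the linear span of $h_1,\dots,h_{i-1}$ for $2\le i\le n$.
Choose a positive integer $M$ such that $Mb_1,\dots,Mb_n\in\Z^n$ and
\[
\eta:=\frac1M\sum_{i=1}^n\|h_i\|\le\frac\varepsilon3 .
\]
Note that $1/M\le\eta$.
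Put $v_i=Mb_i+h_i$ for $2\le i\le n$.
Since $Mb_i$ is an integer combination of $h_1,\dots,h_{i-1}$, the vectors $h_1,v_2,\dots,v_n$ form a basis of $\Z^n$.
Let $\tau_1,\dots,\tau_n$ be the linear forms dual to this basis.
They are the rows of a unimodular matrix.

Let $E$ be the linear map with $Eb_1=0$ and $Eb_i=h_i/M$ for $i\ge2$.
Its operator norm is at most $\eta$.
Thus $I+E$ is invertible and $\|(I+E)^{-1}-I\|\le2\eta$.
The forms $u'=u\circ(I+E)^{-1}$ and $g_i=\ell_i\circ(I+E)^{-1}$, $2\le i\le n$, are dual to the basis $b_1,v_2/M,\dots,v_n/M$.

Both $\tau_1$ and $u'$ vanish on $v_2,\dots,v_n$.
Hence $\tau_1=\beta u'$, where $\beta=\tau_1(b_1)$ is a nonzero integer multiple of $1/M$.
Replacing $\tau_1$ by $-\tau_1$ if necessary, we have $\beta\ge1/M$.
For $i\ge2$, the form $\tau_i-g_i/M$ also vanishes on $v_2,\dots,v_n$, so $\tau_i=\alpha_i\tau_1+g_i/M$ for some rational $\alpha_i$.
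By adding an integer multiple of $\tau_1$ to $\tau_i$, we arrange that $M\le\alpha_i<M+1$.

Let $U$ be the matrix whose rows are the resulting forms $\tau_1,\dots,\tau_n$.
It is unimodular.
The Hermite normal form and its transformation matrix are computable in polynomial time~\cite[Chapter 5]{Sch86}, $M$ can be chosen with polynomially many bits, and the other steps are rational linear algebra.

\paragraph*{Step 2: The projections of $Ux$.}
Put $\delta=1/(\beta M^2)$, $\ell'_1=0$, and $\ell'_i=(M/\alpha_i)g_i$ for $i\ge2$.
Then
\begin{equation}
\label{eq:rows}
\tau_i=\beta_i(u'+\delta\ell'_i)\qquad(1\le i\le n),
\end{equation}
where $\beta_1=\beta$ and $\beta_i=\alpha_i\beta$ for $i\ge2$ are positive.
We have $0<\delta\le1/M\le\varepsilon$, and for every $x\in\R^n$,
\[
|u'(x)-u(x)|\le2\eta\|x\|\le\varepsilon\|x\|,\qquad
|\ell'_i(x)-\ell_i(x)|\le\Bigl(2\eta+\frac1M\Bigr)\|x\|\le\varepsilon\|x\| .
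\]
Let $P'_{i,j}=(u'+\delta\ell'_i,\ \ell'_j-\ell'_i)$.
By~\eqref{eq:rows}, the map $x\mapsto\pi_{i,j}(Ux)$ is $P'_{i,j}$ followed by an invertible linear map of the plane.
We may therefore use $P'_{i,j}$ in its place in (i) and (ii).
The estimates above give
\begin{equation}
\label{eq:error}
|(u'+\delta\ell'_i)(x)-u(x)|\le3\varepsilon\|x\|,\qquad
\|P'_{i,j}(x)-P_{i,j}(x)\|_\infty\le3\varepsilon\|x\| .
\end{equation}
In the situation of (iii), it follows that $(u'+\delta\ell'_i)(y'-y)\ge1-6\varepsilon R>0$ for every $i$.
This proves (iii).

\paragraph*{Step 3: Proof of (i) and (ii).}
We may assume that $Y'\neq\emptyset$.
Under the hypothesis of (i), the maps $P'_{1,j}=(u',\ell'_j)$ show that $|u'(x)|$ and all $|\ell'_j(x)|$ are at most $(1+\varepsilon)R$.
Hence $(1-\varepsilon)\|x\|\le(1+\varepsilon)R$.
Under the hypothesis of (ii), the maps $P_{1,j}$ show that $\|x\|\le R$.
In both cases $\|y-x\|\le4R$ for all $y\in Y$.

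Fix $i<j$, and let
\[
Q=\conv\{P_{i,j}(y-x) : y\in Y'\},\qquad Q'=\conv\{P'_{i,j}(y-x) : y\in Y'\}.
\]
The vertices of $Q$ are integer points with entries of absolute value at most $8R$.
If the line through two such points $p,q$ misses the origin, its distance from the origin is
\[
\frac{|\det(p,q)|}{\|p-q\|_2}\ge\kappa:=\frac1{16\sqrt2R}.
\]
Consequently, if $0\notin Q$, then $Q$ is at distance at least $\kappa$ from $0$, because its nearest point is a vertex or the foot of a perpendicular to an edge.
If $0\in\inte Q$, then $Q$ contains the disk of radius $\kappa$ about $0$.
By~\eqref{eq:error}, the support functions of $Q$ and $Q'$ differ on unit vectors by at most $12\sqrt2\,\varepsilon R<\kappa$.
Hence $0\notin Q$ implies $0\notin Q'$, and $0\in\inte Q$ implies $0\in\inte Q'$.
These two implications give (i) and (ii), respectively.
\end{proof}

\section{TVPI representation and closedness under partial operations}
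\label{sec:arity}

We now determine the least arity that characterizes TVPI representability.

\subsection{Main results}

The characterization is as follows.
Its main implication is proved in Subsection~\ref{subsec:remaining}.

\begin{theorem}
\label{thm:main}
Let $n\ge3$ and $S\subseteq\Z^n$.
The following are equivalent.
\begin{itemize}
\item[(i)] $S$ is weakly closed under every pairwise mean of arity $\lfloor n^2/2\rfloor$.
\item[(ii)] $\tv(W)\subseteq S$ for every $W\subseteq S$ with $|W|\le\lfloor n^2/2\rfloor$.
\item[(iii)] $S=\tv(S)$.
\end{itemize}
If $\conv S$ is a polyhedron, in particular if $S$ is finite or is the set of integer points in a rational polyhedron, then these conditions are also equivalent to the following.
\begin{itemize}
\item[(iv)] $S$ is TVPI representable.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:means} gives (i) $\Leftrightarrow$ (ii), Proposition~\ref{prop:fixed} gives (iii) $\Leftrightarrow$ (iv), and (iii) $\Rightarrow$ (ii) holds because $\tv$ is monotone.
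Assume (ii).
Since $\lfloor n^2/2\rfloor\ge3$, the set $S$ is closed under the median by Example~\ref{ex:median}.
Then (iii) follows from Proposition~\ref{prop:upper} below.
\end{proof}

The next theorem, proved in Subsection~\ref{subsec:lower}, shows that the arity is optimal.

\begin{theorem}
\label{thm:optimal}
For every $n\ge3$, there is a set $S\subseteq\Z^n$ with $|S|=\lfloor n^2/2\rfloor$ that is not TVPI representable, although every proper subset of $S$ is.
Moreover, $S$ is closed under the median and $S=\conv(S)\cap\Z^n$.
\end{theorem}

\begin{corollary}
\label{cor:arity}
Let $n\ge3$.
The TVPI representable sets can be characterized, among the finite subsets of $\Z^n$, by weak closedness under a family of partial operations of arity at most $k$ if and only if $k\ge\lfloor n^2/2\rfloor$.
\end{corollary}

\begin{proof}
The if part is Theorem~\ref{thm:main}.
Suppose that such a family exists with $k<\lfloor n^2/2\rfloor$, and take $S$ from Theorem~\ref{thm:optimal}.
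Any $k$ points of $S$ form a TVPI representable set, so an operation in the family can map them only to one of themselves.
Thus $S$ is weakly closed under the family, a contradiction.
\end{proof}

The same proof excludes smaller arities for multivalued operations and for operations that depend on the coordinate.

\begin{remark}
\label{rem:caratheodory}
A prescribed point of $\tv(S)$ need not lie in the closure of $\lfloor n^2/2\rfloor$ points of $S$.
For $i\ne j$, let $p^{(i,j)}$ have the entry $-1$ in position $i$, the entry $1$ in position $j$, and the entry $2$ elsewhere.
The sum $x_i+x_j$ is zero at $p^{(i,j)}$ and $p^{(j,i)}$ and positive at all the other points.
Hence the origin belongs to the closure of these $n(n-1)$ points, and not to the closure of any proper subset.
\end{remark}

\subsection{Remaining proofs}
\label{subsec:remaining}

It remains to prove the following statement, which was used in Theorem~\ref{thm:main}.

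\begin{proposition}
\label{prop:upper}
Let $n\ge3$, and let $S\subseteq\Z^n$ be closed under the median.
If $S\ne\tv(S)$, then there is a set $W\subseteq S$ with $|W|\le\lfloor n^2/2\rfloor$ and $\tv(W)\not\subseteq S$.
\end{proposition}

Fix such a set $S$ for the rest of this subsection, and write $T=\tv(S)$.
In view of Remark~\ref{rem:caratheodory}, we begin by choosing a point of $T\setminus S$ around which $S$ has a simple shape.

\begin{lemma}
\label{lem:gap}
After an integer translation and sign changes of coordinates, the following holds.
We have $0\in T\setminus S$, and there are $g,s\in S$ with $g\le0\le s$ such that, with $N=\{i : g_i<s_i\}$, every $x\in S$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(a)] $x_i\le g_i$ for all $i\in N$.
\item[(b)] $x_i\ge s_i$ for all $i\in N$.
\item[(c)] $x_i<0$ whenever $g_i<0$, and $x_i>0$ whenever $s_i>0$.
\end{itemize}
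\end{lemma}

\begin{proof}
We first show that some box spanned by two points of $S$ meets $T\setminus S$.
Choose $p\in S$ and $z\in T\setminus S$ minimizing $\|p-z\|_1$.
Take $i$ with $p_i\ne z_i$, say $p_i>z_i$.
Since $z\in T$, some $q\in S$ has $q_i\le z_i$.
The point $y=\median(p,q,z)$ lies in $T\cap[p,z]$, and $y_i=z_i$.
Thus $\|y-z\|_1<\|p-z\|_1$, and so $y\notin S$.
As $y\in[p,q]$, the box $[p,q]$ meets $T\setminus S$.

Now choose $g,s\in S$ minimizing $\|s-g\|_1$ subject to the condition that $[g,s]$ meets $T\setminus S$.
By a translation and sign changes, we may assume that $0\in T\setminus S$ and $g\le0\le s$.
Let $x\in S$, and put $\bar x=\median(g,s,x)\in S\cap[g,s]$.
If $\bar x=g$, then (a) holds, and if $\bar x=s$, then (b) holds.

Assume that $\bar x\notin\{g,s\}$.
By the choice of $g$ and $s$, neither $[g,\bar x]$ nor $[\bar x,s]$ meets $T\setminus S$.
Hence the two points
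\[
\median(g,\bar x,0)=\min(\bar x,0)\quad\text{and}\quad\median(\bar x,s,0)=\max(\bar x,0)
\]
of $T$ belong to $S$.
They span a box that contains $0$ and is contained in $[g,s]$.
By minimality again, $\min(\bar x,0)=g$ and $\max(\bar x,0)=s$.
If $g_i<0$, it follows that $\bar x_i<0\le s_i$, and so $x_i<0$.
In the same way, $s_i>0$ implies $x_i>0$.
Thus (c) holds.
\end{proof}

We keep the notation of Lemma~\ref{lem:gap}.
The set $N$ is nonempty because $0\notin S$.
Let $S^-$ and $S^+$ be the sets of points of $S$ satisfying (a) and (b), respectively.
They are disjoint, $g\in S^-$, and $s\in S^+$.

For $p\in\conv S^-$, $q\in\conv S^+$, and $i\in N$, we have $p_i\le0\le q_i$ and $p_i<q_i$.
So the point $(1-\lambda)p+\lambda q$ crosses the hyperplane $x_i=0$ at the time
\[
\lambda_i(p,q)=\frac{-p_i}{q_i-p_i},
\]
which lies between $0$ and $1$.
For distinct $i,j\in N$, we say that $(p,q)$ \emph{covers} the ordered pair $(i,j)$ if $\lambda_i(p,q)\le\lambda_j(p,q)$.
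Clearing denominators shows that this is equivalent to $p_iq_j-p_jq_i\ge0$.

\begin{lemma}
\label{lem:cover}
Every ordered pair $(i,j)$ of distinct elements of $N$ is covered by some element of $S^-\times S^+$.
\end{lemma}

\begin{proof}
Suppose otherwise, and put $D(p,q)=p_iq_j-p_jq_i$.
Then $D<0$ on $S^-\times S^+$, and by bilinearity also on $\conv S^-\times\conv S^+$.
For $(p,q)$ in the latter set, $p_iq_j<p_jq_i\le0$, and hence $p_i<0<q_j$.
In particular, $g_i<0<s_j$.
Every $x\in S$ satisfying (c) therefore has $x_i<0<x_j$, which gives $D(x,q)<0$ for all $q\in\conv S^+$.
Altogether,
\[
D(x,q)<0\qquad\text{for all }x\in\conv(S\setminus S^+)\text{ and }q\in\conv S^+ .
\]
Since $0\in T$, there are such $x$ and $q$ and a number $0\le\alpha\le1$ with $\pi_{i,j}((1-\alpha)x+\alpha q)=0$.
Applying $D(\cdot,q)$ yields $(1-\alpha)D(x,q)=0$.
Thus $\alpha=1$ and $q_j=0$, contradicting $q_j>0$.
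\end{proof}

Call a pair $(W^-,W^+)$ of nonempty finite sets $W^-\subseteq S^-$ and $W^+\subseteq S^+$ \emph{complete} if every ordered pair of distinct elements of $N$ is covered by an element of $W^-\times W^+$.
A complete pair exists by Lemma~\ref{lem:cover}.

\begin{lemma}
\label{lem:complete}
If $(W^-,W^+)$ is complete, then $0\in\conv\pi_{i,j}(W^-\cup W^+)$ for all distinct $i,j\in N$.
\end{lemma}

\begin{proof}
The continuous function $\lambda_i-\lambda_j$ takes a nonpositive value and a nonnegative value on the connected set $\conv W^-\times\conv W^+$.
Hence $\lambda_i(p,q)=\lambda_j(p,q)=:\lambda$ for some $(p,q)$ in this set.
Then $\pi_{i,j}((1-\lambda)p+\lambda q)=0$.
\end{proof}

The next proof follows the idea of~\cite{BQT15}.
It uses Mantel's theorem, which states that a triangle-free simple graph on $m$ vertices has at most $\lfloor m^2/4\rfloor$ edges.

\begin{lemma}
\label{lem:count}
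If $m=|N|\ge3$, then some complete pair satisfies $|W^-|+|W^+|\le\lfloor m^2/2\rfloor$.
\end{lemma}

\begin{proof}
Take a complete pair minimizing $|W^-|+|W^+|$.
For each $q\in W^+$, minimality gives an ordered pair $e(q)$ that is covered by no element of $W^-\times(W^+\setminus\{q\})$.
These ordered pairs are distinct.
Let $G$ be the digraph on $N$ that has them as its arcs.
An element $(p,q)\in W^-\times W^+$ covers no arc of $G$ other than $e(q)$.
This has two consequences.
\begin{itemize}
\item $G$ does not contain three arcs $(i,j)$, $(j,k)$, and $(i,k)$.
Indeed, $\lambda_i\le\lambda_k$ implies $\lambda_i\le\lambda_j$ or $\lambda_j\le\lambda_k$, so an element covering $(i,k)$ would cover two arcs.
\item A directed cycle in $G$ contains all the arcs of $G$.
Indeed, the times $\lambda_i(p,q)$ cannot decrease strictly all around the cycle.
So each $(p,q)$ covers an arc of the cycle, and this arc must be $e(q)$.
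\end{itemize}

If $G$ is acyclic, then its underlying graph is simple and triangle-free, and $|W^+|\le\lfloor m^2/4\rfloor$.
Otherwise the arcs of $G$ form one directed cycle, of length at most $m$.
The same bound then holds unless $m=3$ and the cycle has length three.
In this exceptional case, fix $p\in W^-$.
For each $q\in W^+$, the element $(p,q)$ covers $e(q)$.
It does not cover the other two arcs, and so it covers their reverses.
Thus $(\{p\},W^+)$ is complete and has $4=\lfloor m^2/2\rfloor$ points, as required.

The same argument applies to $W^-$.
If the exceptional case occurs on neither side, then $|W^-|+|W^+|\le2\lfloor m^2/4\rfloor=\lfloor m^2/2\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Since $0\notin S$, it suffices to find $W\subseteq S$ with $|W|\le\lfloor n^2/2\rfloor$ and $0\in\tv(W)$.
If $j\notin N$, then $g_j=s_j=0$, and hence $0\in\conv\pi_{i,j}(\{g,s\})$ for every $i\ne j$.
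By Lemma~\ref{lem:complete}, it is therefore enough that $W$ contains the points of a complete pair, together with $g$ and $s$ if $|N|<n$.

If $|N|=n$, we use Lemma~\ref{lem:count}.
If $3\le|N|<n$, that lemma gives $|W|\le\lfloor(n-1)^2/2\rfloor+2\le\lfloor n^2/2\rfloor$.
If $|N|\le2$, then $(g,s)$ leaves at most one ordered pair uncovered.
By Lemma~\ref{lem:cover}, two further points suffice, and $|W|\le4\le\lfloor n^2/2\rfloor$.
\end{proof}

\subsection{The arity cannot be decreased}
\label{subsec:lower}

The extremal set is the vertex set of the product of a segment and two simplices, written in a suitable basis of the lattice.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.
We identify $\Z^n$ with
\[
\Lambda=\Bigl\{(w,t,a,b)\in\Z\times\Z\times\Z^{n_1}\times\Z^{n_2} : \sum_ia_i=\sum_jb_j=1\Bigr\}
\]
by deleting the coordinates $a_1$ and $b_1$.
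Let
\[
Y=\{(w,0,e_i,e_j) : w\in\{0,1\},\ 1\le i\le n_1,\ 1\le j\le n_2\},\qquad z=(0,1,e_1,e_1).
\]
Then $|Y|=2n_1n_2=\lfloor n^2/2\rfloor$.
Define the affine maps
\[
u=w+\frac t2,\qquad A=a-te_1+\frac{9t}{10}\mathbf 1,\qquad B=b-te_1+\frac{9t}{10}\mathbf 1,
\]
and let $(\ell_1,\dots,\ell_n)=(A_1,\dots,A_{n_1},-B_1,\dots,-B_{n_2})$.
Up to the sign of the second component, the maps $P_{i,j}$ of Lemma~\ref{lem:basis} are
\begin{equation}
\label{eq:maps}
(u,A_i-A_{i'}),\qquad(u,B_j-B_{j'}),\qquad(u,A_i+B_j),
\end{equation}
where $i\ne i'$ and $j\ne j'$.
With $\gamma=1/n_1+1/n_2\le3/2$, we have
\begin{equation}
\label{eq:average}
\frac1{n_1n_2}\sum_{i,j}(A_i+B_j)=\gamma+\Bigl(\frac95-\gamma\Bigr)t .
\end{equation}
The values of the maps~\eqref{eq:maps} at a real point determine $t$ by~\eqref{eq:average}, and then $w$, $a$, and $b$.
So Lemma~\ref{lem:basis} applies to $Y$ and yields a unimodular matrix $U$.
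Put $S=UY$.
Since $Y$ consists of $0/1$ vectors, $S=\conv(S)\cap\Z^n$.

We first show that $S$ is not TVPI representable.
Under a map of the first two kinds in~\eqref{eq:maps}, the image of $Y$ has convex hull $[0,1]\times[-1,1]$, and the image of $z$ is $(1/2,0)$.
Under a map of the third kind, the convex hull contains $[0,1]\times[1,2]$, and the image of $z$ is $(1/2,9/5)$.
By Lemma~\ref{lem:basis}(ii), $Uz\in\tv(S)\setminus S$.

We next consider proper subsets.
For $y\in Y$, let $C_y$ be the set of all $x\in\Lambda$ such that $P(x)\in\conv P(Y\setminus\{y\})$ for every map $P$ in~\eqref{eq:maps}.
We claim that $C_y=Y\setminus\{y\}$.
Write $y=(w^*,0,e_{i^*},e_{j^*})$, and let $x=(w,t,a,b)\in C_y$.
Then $x$ satisfies
\begin{equation}
\label{eq:valid}
0\le u\le1,\qquad|A_i-A_{i'}|\le1,\qquad|B_j-B_{j'}|\le1,\qquad0\le A_i+B_j\le2,
\end{equation}
because these inequalities hold on $Y$.
It also satisfies
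\begin{equation}
\label{eq:cut}
A_{i^*}+B_{j^*}\le1+|u-w^*|,
\end{equation}
because this inequality holds on $Y\setminus\{y\}$ and its right-hand side is affine for $0\le u\le1$.

\paragraph*{Case 1: $t=0$.}
Here $w\in\{0,1\}$.
By~\eqref{eq:valid}, the entries of the integer vector $a$ differ by at most one.
Their sum is one, so $a$ is a unit vector.
The same holds for $b$, and thus $x\in Y$.
Since $y$ violates~\eqref{eq:cut}, we have $x\ne y$.

\paragraph*{Case 2: $t=1$.}
Here $w=0$.
The entries of the integer vector $a-e_1$ differ by at most one and have sum zero, so $a=e_1$.
Likewise $b=e_1$, and thus $x=z$.
But $z$ violates~\eqref{eq:cut}, since $9/5>3/2$.

\paragraph*{Case 3: $t\ge2$.}
The right-hand side of~\eqref{eq:average} is at least $18/5-\gamma>2$, contradicting~\eqref{eq:valid}.

\paragraph*{Case 4: $t\le-1$.}
If $n\ge5$, then $\gamma\le5/6$.
The right-hand side of~\eqref{eq:average} is then at most $2\gamma-9/5<0$, contradicting~\eqref{eq:valid}.
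If $n=3$ or $n=4$, then $Y$ is the vertex set of a unit square or a unit cube.
The point reflection $\iota$ in its center preserves $\Lambda$ and $Y$, and it changes the sign of $t$.
Since the maps~\eqref{eq:maps} are affine, $\iota(x)\in C_{\iota(y)}$.
This contradicts Cases 2 and 3 applied to $\iota(y)$.

\medskip
The claim follows.
By Lemma~\ref{lem:basis}(i), each set $S\setminus\{Uy\}$ equals its own closure under $\tv$, and hence is TVPI representable.
Every proper subset of $S$ is a finite intersection of such sets, so it is TVPI representable as well.
Finally, $|S|\ge4$, so any three points of $S$ form a TVPI representable set, which contains their median.
\end{proof}

\section{The closure of three points}
\label{sec:three}

We next consider the cost of testing TVPI representability.
Sets of two points are easy.
If $p_i\ne q_i$, the projections $\pi_{i,j}$ with $j\ne i$ show that $\tv(\{p,q\})$ consists of the integer points on the segment between $p$ and $q$.
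So $\{p,q\}$ is TVPI representable exactly when the entries of $p-q$ have greatest common divisor one.
The closure of three points, however, can leave their affine hull.

\begin{example}
Let $S=\{(0,0,0),(1,2,3),(3,3,4)\}$.
This set is a chain, so it is closed under the median.
Its projection $\pi_{2,3}(S)$ spans a triangle of area $1/2$, so $S=\conv(S)\cap\Z^3$.
Nevertheless $z=(2,2,3)$ belongs to $\tv(S)$, because
\[
\pi_{1,2}(z)=\tfrac13(0,0)+\tfrac23(3,3),\qquad
\pi_{1,3}(z)=\tfrac15(0,0)+\tfrac15(1,3)+\tfrac35(3,4),\qquad
\pi_{2,3}(z)=(2,3).
\]
\end{example}

We show that the additional points can reproduce any bounded integer program.
Call an injective affine map $\varphi:\R^d\to\R^n$ a \emph{lattice embedding} if $\varphi(\Z^d)=\varphi(\R^d)\cap\Z^n$.
Every rational polytope, including the empty one, has a description $Ax\ge c$ as in the following theorem.

\begin{theorem}
\label{thm:three}
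Let $A\in\Z^{m\times d}$ and $c\in\Z^m$, and assume that $Ax\ge0$ holds only for $x=0$.
Let $X=\{x\in\Z^d : Ax\ge c\}$ and $n=m+3$.
From $A$ and $c$, one can compute in polynomial time two points $p,q\in\Z^n$ and a lattice embedding $\varphi:\R^d\to\R^n$ such that $S=\{0,p,q\}$ has the following properties.
\begin{itemize}
\item[(i)] $0<p<q$, and $p,q$ belong to a basis of $\Z^n$.
\item[(ii)] $\tv(S)$ is the disjoint union of $S$ and $\varphi(X)$.
\item[(iii)] $\pi_{i,j}(\varphi(X))\subseteq\inte\conv\pi_{i,j}(S)$ for all $i<j$.
\end{itemize}
\end{theorem}

\begin{proof}
The matrix $A$ has rank $d$, and we may assume that its first $d$ rows are linearly independent.
We write the points of $\R^n$ as $\xi=(r,s,t,x,w)$, where $r,s,t\in\R$, $x\in\R^d$, and $w=(w_{d+1},\dots,w_m)$.
With $A_i$ denoting the $i$th row of $A$, put
\[
\sigma_i=2(A_ix-c_it)+t\qquad(1\le i\le m).
\]
By linear programming, we find a positive integer $L$ such that $\sigma_i<L$ for all $i$ whenever $t=1$ and $Ax\ge c$.
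Every $\sigma_i$ is a linear combination of $\sigma_1,\dots,\sigma_d$, and $t$.
Hence we can also compute an integer $K\ge3$ such that
\begin{equation}
\label{eq:K}
|t|\le1\ \text{ and }\ |\sigma_1|,\dots,|\sigma_d|\le L
\quad\Longrightarrow\quad|\sigma_i|\le(K-2)L\ \text{ for all }i .
\end{equation}
Define linear forms $u,\rho_1,\dots,\rho_{n-1}$ by
\begin{gather*}
u=r+2s+t,\qquad\rho_{m+1}=r+\frac t4,\qquad\rho_{m+2}=r+\frac{3t}4,\\
\rho_i=r+\frac{\sigma_i}L\quad(1\le i\le d),\qquad
\rho_i=r+\frac{\sigma_i}L+Kw_i\quad(d<i\le m).
\end{gather*}
Their values determine first $r$ and $t$, and then $s$, $x$, and $w$.
So we can apply Lemma~\ref{lem:basis} with $\ell_j=\rho_1+\dots+\rho_{j-1}$ and $Y=\{0,e_1,e_2\}$.
With the resulting matrix $U$, let
\[
p=Ue_1,\qquad q=Ue_2,\qquad\varphi(x)=U(0,0,1,x,0).
\]
Since $U$ is unimodular, $\varphi$ is a lattice embedding.
As $u(e_1)=1$ and $u(e_2)=2$, property (i) follows from Lemma~\ref{lem:basis}(iii).

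Let $\Delta$ be the triangle with vertices $(0,0)$, $(1,1)$, and $(2,0)$.
Each map $(u,\rho_h)=P_{h,h+1}$ sends $0,e_1,e_2$ to these vertices, in this order.
Moreover, after its second component is divided by $j-i$, the map $P_{i,j}$ is the average of the maps $(u,\rho_h)$ with $i\le h<j$.

Let $x\in X$ and $\xi=(0,0,1,x,0)$.
Then $u=1$ and $1\le\sigma_i<L$ for all $i$.
Thus $0<\rho_h<1$, that is, $(u,\rho_h)\in\inte\Delta$, for all $h$.
By averaging, $P_{i,j}(\xi)\in\inte\conv P_{i,j}(Y)$ for all $i<j$.
Lemma~\ref{lem:basis}(ii) now gives (iii), and in particular $\varphi(X)\subseteq\tv(S)$.
The sets $\varphi(X)$ and $S$ are disjoint because $t=0$ on $Y$.

Conversely, let $\xi=(r,s,t,x,w)\in\Z^n$ satisfy $U\xi\in\tv(S)$.
By Lemma~\ref{lem:basis}(i), $(u,\rho_h)\in\Delta$ for all $h$.
The value of $u$ is an integer.
If it is $0$ or $2$, then all $\rho_h$ vanish, and $\xi$ is $0$ or $e_2$.
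So assume that $u=1$.
Then $r+t$ is odd, and $0\le\rho_h\le1$ for all $h$.

Since $\rho_{m+2}-\rho_{m+1}=t/2$, we have $|t|\le2$.
If $t=\pm2$, then $\rho_{m+1}$ must be $0$ or $1$, whereas $r+t/4$ is not an integer.
If $t=-1$, then $0\le\rho_{m+1}\le1$ forces $r=1$, and $r+t$ is even.
The remaining possibilities are $(r,s,t)=(1,0,0)$ and $(r,s,t)=(0,0,1)$.
In both cases $|\rho_h-r|\le1$ for all $h$, and hence $|\sigma_i|\le L$ for $i\le d$.
By~\eqref{eq:K}, we get $|Kw_i|\le K-1$ for $d<i\le m$, so $w=0$.

If $(r,s,t)=(1,0,0)$, the inequalities $\rho_i\le1$ give $Ax\le0$.
Thus $x=0$ and $\xi=e_1$.
If $(r,s,t)=(0,0,1)$, the inequalities $\rho_i\ge0$ give $A_ix\ge c_i-1/2$ for all $i$.
Thus $x\in X$ and $U\xi=\varphi(x)$.
This proves (ii).
\end{proof}

\begin{corollary}
\label{cor:conp}
Given $n$ and a finite set $S\subseteq\Z^n$ as a list of vectors written in binary, it is coNP-complete to decide whether $S$ is TVPI representable.
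This remains true if $|S|=3$, $S$ is closed under the median, and $S=\conv(S)\cap\Z^n$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:fixed}, $S$ is not TVPI representable exactly when there is a point in $\tv(S)\setminus S$.
Such a point lies in the bounding box of $S$ and can be verified by $\binom n2$ convex hull tests in the plane.
So the problem is in coNP.

For hardness, apply Theorem~\ref{thm:three} to a $0/1$ integer program whose bounds are included among its inequalities.
Feasibility of such programs is NP-complete~\cite{Sch86}.
By (ii), the set $S$ is TVPI representable if and only if $X=\emptyset$.
By (i), it satisfies the stated restrictions.
\end{proof}

\begin{remark}
The binary encoding is needed in Corollary~\ref{cor:conp} unless $\mathrm P=\mathrm{NP}$.
Integer feasibility of a TVPI system with bounded variables is decidable in pseudo-polynomial time~\cite{HMNT93}.
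By fixing the variables one at a time, we can thus list $\tv(S)$ with pseudo-polynomial delay, and stop after at most $|S|+1$ points.
\end{remark}

The three points can also be cut away, leaving only the copy of $X$.

\begin{corollary}
\label{cor:universal}
For $A$, $c$, and $X$ as in Theorem~\ref{thm:three}, one can compute in polynomial time a lattice embedding $\varphi:\R^d\to\R^{m+3}$ and a monotone TVPI system whose set of integer solutions is $\varphi(X)$.
\end{corollary}

\begin{proof}
Take $S$ and $\varphi$ from Theorem~\ref{thm:three}.
If some $\conv\pi_{i,j}(S)$ has empty interior, then $X=\emptyset$ by (iii), and any infeasible monotone system will do.
Otherwise these sets are triangles, and the points of $S$ project to their vertices.
By (ii) and (iii),
\[
\varphi(X)=\{z\in\Z^n : \pi_{i,j}(z)\in\inte\conv\pi_{i,j}(S)\ \ (1\le i<j\le n)\}.
\]
Each open triangle is described by three strict inequalities with integer data.
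On integer points, they can be made non-strict by shifting the right-hand sides by one.
Since $0<p<q$, all sides of the triangles have positive slope, so the system is monotone.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have shown that, for $n\ge3$ and sets with polyhedral convex hull, the least arity of partial operations characterizing TVPI representability in $\Z^n$ is $\lfloor n^2/2\rfloor$.
We have also shown that, in variable dimension and with binary input, testing this property is coNP-complete for sets of three points.
Thus the characterization of UTVPI representability depends on the unit coefficients both for its constant arity and for its efficiency.

Our examples have large coordinates.
It would be interesting to determine the least arity for subsets of $\{0,1,\dots,D\}^n$ when $D$ is fixed; for $D=1$, the median alone suffices~\cite{KMYY24}.
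Another question is the analogue of Corollary~\ref{cor:arity} for systems with three or more variables per inequality.
Their solution sets need not be closed under the median, so the proof of Lemma~\ref{lem:gap} does not apply.

\end{document}
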